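# The risk of optimal Gaussian clustering at critical separation under arbitrary dependence of class numbers

Claude

*Autonomous unpublished manuscript*

We consider the Bayes rule for clustering $n$ Gaussian observations with a common covariance matrix and dependent class numbers. The union bound for the expected number of errors of the nearest-mean rule is assumed to stay bounded, and either the dimension is $o(\ln n)$ or there are at most $n^a$ classes, $a<1/2$. Under these conditions the asymptotic risk is found for every joint distribution of the class numbers. It takes an explicit exponential form if and only if a coefficient of pair interaction tends to zero. In that case the number of errors is conditionally Poisson in the limit, and one rule is asymptotically optimal for every tolerated number of errors. The criterion holds for all Markov chains and for every fixed stationary sequence, without mixing or positivity assumptions. For ergodic sequences in fixed dimension with known covariance, the same limiting risk is attained without knowing the means or the dependence.

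**Keywords:** clustering, dependent class numbers, Bayes risk, exact recovery, Poisson approximation.

## 1. Introduction. Models of dependence and separation conditions

Let $q_i$, $i\in S=\{1,\dots,L\}$, $L\ge2$, be Gaussian densities in $R^N$ with distinct means $\mu_i$ and a common non-singular covariance matrix $\Sigma$. Let $D^o=(d_1^o,\dots,d_n^o)$ be a random vector of class numbers with distribution $P$ on $S^n$. Given $D^o$, the observations $X=(x_1,\dots,x_n)$ are independent, and $x_t$ has density $q_{d_t^o}$. The optimal decision rule (ODR) is

$$\hat D=\arg\max_{D\in S^n}P(D)\prod_{t=1}^n q_{d_t}(x_t).$$

Writing $\|D-D'\|$ for the Hamming distance, we study the risks

$$r_D=\mathbf P\{\hat D\ne D\mid D^o=D\},\qquad r=\mathbf E\,r_{D^o},\qquad r^*(\delta)=\inf_{D'(\cdot)}\mathbf P\{\|D'(X)-D^o\|>\delta\}.$$

Limits are taken as $n\to\infty$. Unless stated otherwise, $L$, $N$, $\Sigma$, the means and $P$ may all depend on $n$. We use three models.

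**MODEL 1.1** *Model $M_1$. The distribution $P$ is arbitrary.*

**MODEL 1.2** *Model $M_2$. The distribution $P$ is a product of nonnegative factors, each depending on the class numbers in one clique of a graph on $\{1,\dots,n\}$ with $o(n^2)$ edges. This includes every Markov chain, homogeneous or not.*

**MODEL 1.3** *Model $M_3$. The number $L$ is fixed, and $D^o$ is a segment of a fixed stationary sequence $(d_t^o)_{t\in Z}$.*

Let $\Delta_{ij}$ be the Mahalanobis distance between $\mu_i$ and $\mu_j$, and let $\bar\Phi$ be the standard normal tail function. Put

$$\Delta=\min_{i\ne j}\Delta_{ij},\qquad \epsilon_{ij}=\bar\Phi(\Delta_{ij}/2),\qquad \tau=n\max_i\sum_{j\ne i}\epsilon_{ij}.$$

Our two conditions concern only the classes:

- $C_1$) $\tau$ is bounded;
- $C_2$) either $N=o(\ln n)$, with $L$ arbitrary, or $L\le n^a$ for a fixed $a<1/2$, with $N$ arbitrary.

Condition $C_1$ implies $\Delta^2\ge(8-o(1))\ln n$. It includes the critical range in which the nearest-mean rule passes from failure to exact recovery. For two classes this range is $\Delta^2=8\ln n-4\ln\ln n+O(1)$.

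Kharin and Zhuk (1995, Theorem 2.2) used extreme value theory to give an expression $1-\exp(-\,\cdot\,)$ for $r_D$ in model $M_1$, with an implicitly defined exponent. They assumed $L\to\infty$, bounded distances, and finite limits of $n^{-1}\ln(P(D)/P(D'))$. If the distances and these normalized logarithms are uniformly bounded by $C$, then

$$\int\max_i q_i\le\Big(\sum_i\int q_i^2/q_1\Big)^{1/2}\le\sqrt L\,e^{C^2/2},\qquad 1-r\le\big(e^{C+C^2/2}L^{-1/2}\big)^n\to0.$$

Thus $r\to1$ in that setting. We treat the same problem in a range where the risk has nontrivial limits. We remove the assumption on $P$, give an explicit exponent, and determine exactly when the resulting exponential formula is true.

Among later results, Ndaoud (2022) and Chen and Yang (2021) found first-order exact recovery thresholds for Gaussian mixtures. The preprint arXiv:2612.42832 obtains a Poisson limit in the critical range and measures the cost of an unknown signal. For hidden Markov models with transition probabilities bounded below, Gassiat, Kaddouri and Naulet (2023) determine the optimal expected fraction of errors up to constants. The closest recent work is Kaddouri and Ndaoud (2026), which gives rates for that fraction and the first-order exact recovery threshold for the symmetric two-state chain. Here we obtain the limiting risk itself, for arbitrary dependence and many classes. Their results also cover unknown high-dimensional means and the thresholds of slowly mixing chains, which lie at $\tau\to\infty$. We do not treat those two questions.

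Some of our ingredients have known antecedents. The weights $\sqrt{\pi_i\pi_j}\,\epsilon_{ij}$ occur, for one symbol with a fixed prior $\pi$, in Alvarado et al. (2014). Comparing the optimal rule with tests of one label given all the others is standard in exact recovery; see Abbe, Bandeira and Hall (2016).

## 2. Risk of the optimal decision rule under arbitrary dependence

A *move* from $D$ is a pair $f=(t,j)$ with $j\ne d_t$. It replaces $d_t$ by $j$ and has weight $\epsilon_f=\epsilon_{d_tj}$. The letter $B$ denotes a set of moves at distinct positions, and $D^B$ is the result of making them. Put

$$\psi=\sqrt P,\qquad a_B=\psi(D^B)/\psi(D)\quad(P(D)>0),\qquad \epsilon_B=\prod_{f\in B}\epsilon_f.$$

Under an expectation sign, moves are made from $D^o$. Let $\xi_f$ be independent standard exponential variables, and define

$$V_f=\frac{\epsilon_f}{\xi_f},\qquad V_B=\prod_{f\in B}V_f,\qquad R_D=\mathbf P\Big\{\max_{B\ne\emptyset}a_BV_B>1\Big\}.\tag{1}$$

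**THEOREM 2.1** *In model $M_1$ under $C_1$ and $C_2$,*

$$\mathbf E|r_{D^o}-R_{D^o}|=o(\tau).$$

*Moreover, for each fixed $K$, we have $r_D-R_D=o(\tau)$ uniformly over all $D$ such that*

$$P(D')\le K^{\|D'-D\|}P(D)\quad\text{for all }D'\in S^n.\tag{2}$$

**Proof.** *Step 1. A symmetry.* Let $\nu_k$ be the measure giving weight $\epsilon_{f_1}\cdots\epsilon_{f_k}$ to each tuple $(D,f_1,\dots,f_k)$, where $D\in S^n$ and the $f_l$ are moves from $D$ at distinct positions. For $A\subseteq\{1,\dots,k\}$, let $\psi_A$ be the value of $\psi$ after the moves $f_l$, $l\in A$, and put $a_A=\psi_A/\psi_\emptyset$.

*Reflection in $A$* applies these moves to $D$ and replaces each by its reverse. It preserves $\nu_k$, because $\epsilon_{ij}=\epsilon_{ji}$, and it turns $\psi_{A'}$ into $\psi_{A'\triangle A}$. Since $\int\psi_\emptyset^2\,d\nu_k\le\tau^k$, reflection and the Cauchy–Schwarz inequality give, for every $P$,

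$$\int\psi_A\psi_{A'}\,d\nu_k\le\tau^k,\qquad \mathbf E\sum_{|B|=k}\epsilon_Ba_B^2\le\frac{\tau^k}{k!}.\tag{3}$$

*Step 2. Truncation.* Given $D^o=D$, put $U_f=(q_j(x_t)/q_{d_t}(x_t))^{1/2}$ and $U_B=\prod_{f\in B}U_f$. The posterior probability of $D^B$ is proportional to $a_B^2U_B^2$. Ties have probability zero, so $r_D$ is given by (1) with $U$ in place of $V$. With $y=\Delta_{d_tj}/2$, and conditionally on $D^o=D$,

$$\mathbf P\{U_f>u\}=\bar\Phi\Big(y+\frac{\ln u}{y}\Big),\qquad \mathbf E[U_f^2;U_f\le u]=\bar\Phi\Big(y-\frac{\ln u}{y}\Big).$$

Let $Y$ stand for either $U$ or $V$. Mills' ratio for $U$, and direct calculation for $V$, show that uniformly in $f$ and $|\ln u|\le\ln\ln n$ the density of $Y_f$ at $u$ is $(1+o(1))\epsilon_fu^{-2}$, and, for large $n$,

$$\mathbf P\{Y_f>u\}=(1+o(1))\epsilon_f/u,\qquad \mathbf E[Y_f^2;Y_f\le u]\le2u\epsilon_f.\tag{4}$$

Fix $0<\eta<1<M$. Call $f$ *active* if $Y_f>\eta$. Let $G$ be the event that all $Y_f\le M$. Let $Z$ be the sum of $a_B^2Y_B^2$ over all $B$ containing an inactive move. Different positions are conditionally independent, so (3) and (4) yield

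$$\mathbf P(G^c\mid D^o)\le\frac{2\tau}M,\qquad \mathbf E[Z;G]\le\sum_{k\ge1}2k\eta(2M)^{k-1}\frac{\tau^k}{k!}=2\eta\tau e^{2M\tau}.\tag{5}$$

*Step 3. Two active moves at one position.* We claim that, uniformly in $D$ and $t$,

$$\sum_{j\ne k}\mathbf P\{Y_{(t,j)}>\eta,\ Y_{(t,k)}>\eta\mid D^o=D\}=o(\tau/n).\tag{6}$$

For $V$ this follows from independence. For $U$, put $i=d_t$. Markov's inequality for $(U_{(t,j)}U_{(t,k)})^{2/3}$ bounds the sum by $\eta^{-4/3}W$, where

$$W=\sum_{j,k}\int(q_iq_jq_k)^{1/3}=\sum_{j,k}e^{-(\Delta_{ij}^2+\Delta_{ik}^2+\Delta_{jk}^2)/18}$$

and $i,j,k$ are distinct.

Suppose $N=o(\ln n)$. By comparison of volumes, at most $(2m+3)^N\le5^{Nm^2}$ means lie within distance $(m+1)\Delta$ of $\mu_i$, for $m\ge1$. Hence

$$\sum_{j\ne i}e^{-\Delta_{ij}^2/18}\le\sum_{m\ge1}\big(5^Ne^{-\Delta^2/18}\big)^{m^2}=e^{-\Delta^2(1/18-o(1))}.$$

Thus $W\le e^{-\Delta^2(1/6-o(1))}=o(\bar\Phi(\Delta/2))=o(\tau/n)$.

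Suppose instead $L\le n^a$, and fix $b\in(1/3,4/9)$. For large $n$ we have $e^{-\Delta_{ij}^2/18}\le\epsilon_{ij}^b$ for all pairs. Each of $\epsilon_{ij}\epsilon_{ik}$, $\epsilon_{ij}\epsilon_{jk}$ and $\epsilon_{ik}\epsilon_{kj}$ has sum over $j,k$ at most $(\tau/n)^2$. Hölder's inequality gives $W\le(\tau/n)^{3b}L^{2-3b}$. Since $a<1/2$, this is $o(\tau/n)$ when $b$ is close to $4/9$. This proves (6).

*Step 4. Coupling.* At each position record the active moves and their values, replacing values above $M$ by one special symbol. By the density estimate, (4) and (6), the records of $U$ and $V$ at one position differ by $o(\tau/n)$ in total variation. The full records can therefore be coupled to agree with conditional probability $1-o(\tau)$, uniformly in $D$.

The event that $G$ holds and $a_BY_B>1$ for some set $B$ of active moves is determined by the record. It differs from $\{\max_Ba_BY_B>1\}$ only on $G^c\cup\{Z>1\}$. By (5),

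$$\mathbf E|r_{D^o}-R_{D^o}|\le4\tau/M+4\eta\tau e^{2M\tau}+o(\tau).$$

Divide by $\tau$ and let $n\to\infty$, then $\eta\to0$, then $M\to\infty$.

Under (2) we have $\sum_{|B|=k}\epsilon_Ba_B^2\le(K\tau)^k/k!$ for the individual vector $D$. Using this in place of (3) proves the second assertion. ■

If only single moves are kept in (1), the probability becomes exactly

$$\tilde r_D=1-e^{-\lambda_D},\qquad \lambda_D=\sum_{t=1}^n\sum_{j\ne d_t}\bar\Phi\Big(\frac{\Delta_{d_tj}}2\Big)\sqrt{\frac{P(D^{(t,j)})}{P(D)}}.\tag{7}$$

Thus $R_D\ge\tilde r_D$, and $\mathbf E\lambda_{D^o}\le\tau$ by (3). The validity of (7) is decided by the *pair interaction coefficient*

$$J=\sum_{D\in S^n}\sum_{f,g}\epsilon_f\epsilon_g\Big|\sqrt{P(D)P(D^{\{f,g\}})}-\sqrt{P(D^f)P(D^g)}\Big|,\tag{8}$$

where $(f,g)$ runs over ordered pairs of moves at distinct positions. No condition on triples or larger sets is needed, even when $P$ has zeros.

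**THEOREM 2.2** *In model $M_1$ under $C_1$ and $C_2$, the following are equivalent:*

- *(a) $J\to0$;*
- *(b) $\mathbf E|r_{D^o}-\tilde r_{D^o}|=o(\tau)$;*
- *(c) $r-\mathbf E\tilde r_{D^o}\to0$.*

*If they hold, the total variation distance between the conditional law of $\|\hat D-D^o\|$ given $D^o$ and the Poisson law with mean $\lambda_{D^o}$ tends to zero in mean. Also, uniformly in $\delta\ge0$,*

$$r^*(\delta)=\mathbf P\{\|\hat D-D^o\|>\delta\}+o(1)=\mathbf E\sum_{k>\delta}e^{-\lambda_{D^o}}\frac{\lambda_{D^o}^k}{k!}+o(1).\tag{9}$$

**Proof.** Put $\rho_k=\psi_\emptyset^2\nu_k$ and $[k]=\{1,\dots,k\}$. Steps 1–3 assume (a).

*Step 1. Pairs control all orders.* We show that for fixed $k\ge2$ and $\alpha\in(0,1)$,

$$\rho_k\{|a_{[k]}-a_1\cdots a_k|>\alpha\}\to0.\tag{10}$$

The difficulty is that a likely vector may be reached from $D$ through vectors of negligible probability. To exclude this, take $\theta>0$ and put

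$$u(D)=\sum_f\epsilon_f\psi(D^f)\,\mathbf 1\{\psi(D)\le\theta\psi(D^f)\}.$$

In $\sum_Du(D)^2$, pairs of moves at the same position contribute at most $(\tau/n)\int\psi_1^2\,d\nu_1\le\tau^2/n$, by the Cauchy–Schwarz inequality. For the other contributing pairs, $\psi_\emptyset\le\theta\psi_1$, so

$$\psi_1\psi_2\le|\psi_\emptyset\psi_{12}-\psi_1\psi_2|+\theta\psi_1\psi_{12}.$$

Hence $\sum_Du(D)^2\le J+\theta\tau^2+\tau^2/n$.

Let $v(D)$ be the sum of $\epsilon_B\psi(D^B)$ over ordered sets $B$ of $k-1$ moves. By (3) and the Cauchy–Schwarz inequality, $\sum_Dv(D)^2\le\tau^{2k-2}$. Reflecting in $\{1\}$, we obtain

$$\int\mathbf 1\{\psi_1\le\theta\psi_\emptyset\}\,\psi_\emptyset\psi_{[k]}\,d\nu_k\le\sum_Du(D)v(D)\le\tau^{k-1}\big(J+\theta\tau^2+\tau^2/n\big)^{1/2}.\tag{11}$$

Now take $H>1$, $\theta\le\alpha H^{1-k}$ and $\gamma>0$, and discard three sets of tuples:

1. Those with some $a_A>H$. By (3), their $\rho_k$-measure is at most $2^k\tau^k/H^2$.
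2. Those with $|a_Aa_{A\cup\{l,m\}}-a_{A\cup\{l\}}a_{A\cup\{m\}}|>\gamma$ for some $A$ and distinct $l,m\notin A$. By reflection in $A$ and Markov's inequality, their measure is at most $2^kk^2\tau^{k-2}J/\gamma$.
3. Those with $a_{[k]}>\alpha$ and some $a_l\le\theta$. Their measure is at most $k/\alpha$ times the right side of (11).

Consider a remaining tuple. If some $a_l\le\theta$, then both $a_{[k]}$ and $a_1\cdots a_k$ lie in $[0,\alpha]$. Otherwise all $a_l\in[\theta,H]$. Induction on $|A|$ then gives $a_A=\prod_{l\in A}a_l+O(\gamma)$, with a constant depending only on $k,\theta,H$: each step solves the relation in item 2 for $a_{A\cup\{l,m\}}$, and the divisor is at least $\theta^k/2$ for small $\gamma$.

So for small $\gamma$ no remaining tuple belongs to the set in (10). Letting $n\to\infty$, then $\theta\to0$, then $H\to\infty$ proves (10).

*Step 2. The posterior is close to a product.* Use the coupling from Theorem 2.1, and let $\mathcal A$ be the set of active moves for $V$. For fixed $\eta,M$, both $|\mathcal A|$ and $\sum_{f\in\mathcal A}a_f$ have mean at most $\tau/\eta$. Also $\mathbf P\{B\subseteq\mathcal A\mid D^o\}\le\eta^{-|B|}\epsilon_B$. Therefore (10) implies

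$$\mathbf 1_G\sum_{B\subseteq\mathcal A}\Big|a_B^2-\prod_{f\in B}a_f^2\Big|V_B^2\to0\quad\text{in probability}.\tag{12}$$

Set $\eta=e^{-M^2}$, and let $M\to\infty$ so slowly that (5), (6), (12) and the coupling remain valid. With probability tending to one, $U$ and $V$ have the same active moves, these lie at distinct positions, and $U_f=V_f$ on them. By (5), $Z\to0$ in probability for both $U$ and $V$. Hence the posterior weights $a_B^2U_B^2$ are within $o_{\mathbf P}(1)$, in $\ell^1$, of the product weights

$$\mathbf 1\{B\subseteq\mathcal A\}\prod_{f\in B}(a_fV_f)^2.\tag{13}$$

Both systems give weight one to $B=\emptyset$, so they stay close after normalization.

Let $B^*=\{f:a_fV_f>1\}$. If $Z<1$, then $B^*\subseteq\mathcal A$, and $B^*$ maximizes (13) with a value at least one. For $\sigma>0$, the expected number of moves with $(1+\sigma)^{-1}\le a_fV_f\le1+\sigma$ is at most $2\sigma\tau$. If there are none, the maximum exceeds every other weight by at least $1-(1+\sigma)^{-2}$. Letting $\sigma\to0$ after $n\to\infty$ gives

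$$\mathbf P\{\hat D=(D^o)^{B^*}\}\to1.\tag{14}$$

*Step 3. The Poisson law and (b).* Given $D^o$, the variable $|B^*|$ is distributed as the number of nonzero terms among independent Poisson variables with means $\epsilon_fa_f$. It differs from their sum with probability at most $\sum_f\epsilon_f^2a_f^2$, whose mean is at most $\tau^2/n$. With (14), this proves the Poisson approximation.

Under a product distribution on $S^n$, the distance from a given centre is a sum of independent indicators. The coordinatewise mode minimizes all their parameters at once, so it is a best centre for every radius $\delta$. By Step 2, the posterior probability of the ball around $\hat D$ is within $o_{\mathbf P}(1)$ of the largest possible value, uniformly in $\delta$. Taking expectations gives (9).

Along subsequences with $\tau$ bounded away from zero, (b) follows from the Poisson approximation. If $\tau\to0$, then (3)–(5) give, for every fixed $M$,

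$$0\le\mathbf E(R_{D^o}-\tilde r_{D^o})\le\frac{2\tau}M+\sum_{k\ge2}\frac{(2M\tau)^k}{k!}=\frac{2\tau}M+O(\tau^2),$$

and (b) follows from Theorem 2.1. Since $\tau$ is bounded, (b) implies (c).

*Step 4. Necessity.* Suppose $J\ge c>0$ along a subsequence. Reflection in $\{1\}$ changes the sign of $\psi_\emptyset\psi_{12}-\psi_1\psi_2$, and its positive part vanishes where $\psi_\emptyset=0$. Thus

$$\int(a_{12}-a_1a_2)_+\,d\rho_2=J/2.$$

Let $\Gamma$ be the set of tuples with $\max(a_1,a_2,a_{12},\lambda_D)\le H$ and $a_{12}-a_1a_2\ge1/H$. The first requirement fails on a set of measure at most $3\tau^2/H^2+\tau^3/H$. Since $\int a_{12}^2\,d\rho_2\le\tau^2$, the complement of $\Gamma$ contributes $O(H^{-1/2})$ to the integral. For a large fixed $H$ we therefore have $\rho_2(\Gamma)\ge c/(4H)$.

Choose $\sigma\in(0,1)$ with $4\sigma H+4\sigma^2<1/H$. For $(D,f,g)\in\Gamma$, consider the event

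$$a_h+\sigma<\frac1{V_h}<a_h+2\sigma\quad(h=f,g),\qquad \frac1{V_h}>a_h+H+2\quad(h\ne f,g).$$

On it $a_hV_h<1$ for every single move, whereas $a_{\{f,g\}}V_fV_g>1$. Its probability is at least $\sigma^2\epsilon_f\epsilon_ge^{-H-(H+2)\tau}$. For a given $D$, different unordered pairs give disjoint events, since $f$ and $g$ are the only moves with $1/V_h<H+2$. Consequently

$$\mathbf E(R_{D^o}-\tilde r_{D^o})\ge\tfrac12\sigma^2e^{-H-(H+2)\tau}\rho_2(\Gamma).$$

The right side is bounded away from zero, so (c) fails by Theorem 2.1. ■

Note that $\mathbf E\lambda_{D^o}^2\le\tau^2$ by (3). If $J\to0$ and $\mathbf E\lambda_{D^o}/\tau$ is bounded away from zero, the Paley–Zygmund inequality and (b) give the ratio form $r/\mathbf E\tilde r_{D^o}\to1$.

**COROLLARY 2.1** *In model $M_1$ under $C_1$ and $C_2$, $r\to0$ if and only if*

$$Q=\sum_{D\in S^n}\Big(\sum_f\epsilon_f\sqrt{P(D^f)}\Big)^2\to0.$$

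**Proof.** Pairs at one position contribute at most $\tau^2/n$ to $Q$. By reflection, the rest equals $\int\psi_1\psi_2\,d\nu_2=\int a_{12}\,d\rho_2$. Since $J\le2Q$ and $\mathbf E\lambda_{D^o}\le\sqrt Q$, the condition is sufficient.

If $r\to0$, Theorem 2.1 gives $\mathbf E\tilde r_{D^o}\to0$. Then $\lambda_{D^o}\to0$ in probability, and $J\to0$ by Theorem 2.2. Finally,

$$\int a_{12}\,d\rho_2\le J+\mathbf E[\lambda_{D^o}^2;\lambda_{D^o}\le1]+\tau^2\,\mathbf P\{\lambda_{D^o}>1\}^{1/2}\to0.\quad■$$

**COROLLARY 2.2** *Let $L$ be fixed and let $C_1$ hold. Denote by $I_{st}$ the conditional mutual information of $d_s^o$ and $d_t^o$ given the other $n-2$ class numbers. If $n^{-2}\sum_{s\ne t}I_{st}\to0$, then $J\to0$. The converse holds if $n\min_{i\ne j}\epsilon_{ij}$ is bounded away from zero.*

**Proof.** Let $p$ be the conditional distribution of $(d_s^o,d_t^o)$ given the others. The positions $(s,t)$ contribute to $J$ the amount

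$$\mathbf E\sum_{i\ne i',\,j\ne j'}\epsilon_{ii'}\epsilon_{jj'}\big|\sqrt{p_{ij}p_{i'j'}}-\sqrt{p_{i'j}p_{ij'}}\big|.$$

The same sum without weights and the mutual information of $p$ are continuous on a compact simplex. Both vanish exactly at product distributions. So for every $\alpha>0$, each is at most $\alpha$ plus a constant multiple of the other. The weights are $O(n^{-2})$, and of exact order $n^{-2}$ under the last hypothesis. Summing over $s,t$ gives both assertions. ■

Three examples show the role of the assumptions.

*A non-exponential limit.* Let $L=2$ and $\tau\to\tau_0>0$. Let $P$ be uniform on the vectors with an even number of twos, so that the ODR is Wagner's decoding rule (Silverman and Balser 1954). Here $\lambda_D=0$. The event in (1) occurs exactly when the two largest $V_f$ have product above one. The two smallest $n\xi_f$ have limiting density $e^{-z}$ on $0<y<z$, so

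$$r\to1-e^{-\tau_0}-\int_0^{\tau_0}e^{-\tau_0^2/y}\,dy>0.$$

*No growth of $\tau$ can be allowed in Theorem 2.2.* Let $L=2$ and let $\tau\to\infty$ arbitrarily slowly. Put $m=\lceil3\log_2\tau\rceil$. Take a binary $m\times n$ matrix whose columns are spread as evenly as possible over the nonzero vectors, and let $P$ be uniform on its kernel modulo 2. Then $\lambda_D=0$ and $J\le2\tau^2/(2^m-1)\to0$. Nevertheless,

$$1-r\le2^{m-n}\Big(\int\max(q_1,q_2)\Big)^n=2^m(1-\epsilon_{12})^n\le2\tau^3e^{-\tau}\to0.$$

*Condition $C_2$ cannot simply be dropped.* Let $L=N=2^n$, let $\Sigma$ be the identity and let $P$ be uniform. Take orthogonal means of equal length, chosen so that $\tau=1$. Then $J=0$ and $R_D=\tilde r_D=1-e^{-1}$. The length is $(2+o(1))\sqrt{\ln L}$. With probability tending to one, all noise coordinates are below $\sqrt{3\ln L}$, and the $n$ coordinates along the true means exceed $-2\sqrt{\ln n}$. Hence $r\to0$. We do not claim that the exponent $1/2$ in $C_2$ is best possible.

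## 3. The case of Markov and stationary class numbers

**THEOREM 3.1** *In model $M_2$ under $C_1$ and $C_2$, $J\to0$, so all conclusions of Theorem 2.2 hold. Moreover, for fixed $K$, $r_D=1-e^{-\lambda_D}+o(\tau)$ uniformly over the vectors satisfying (2).*

**Proof.** If two positions are not adjacent, no factor depends on both, and their terms in (8) vanish. By reflection, each ordered pair of adjacent positions contributes at most $2(\tau/n)^2$. Thus $J\to0$.

Given $D^o=D$ and for fixed $\eta$, the probability that $V$ has two active moves at adjacent positions is $o(\tau)$. Outside this event $a_B=\prod_{f\in B}a_f$ for every set $B$ of active moves. Then $a_BV_B>1$ requires $a_fV_f>1$ for some $f\in B$. The version of (5) valid under (2) gives $R_D-\tilde r_D=o(\tau)$, and Theorem 2.1 completes the proof. ■

In model $M_3$, let $w_t$ be the conditional distribution of $d_t^o$ given all $d_s^o$, $s\in Z\setminus\{t\}$. Let $\mathcal I$ be the invariant $\sigma$-field, and put

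$$\beta_{ij}=\mathbf E\big[\sqrt{w_0(i)w_0(j)}\,\big|\,\mathcal I\big],\qquad \Lambda=n\sum_{i\ne j}\beta_{ij}\,\bar\Phi(\Delta_{ij}/2).\tag{15}$$

**THEOREM 3.2** *In model $M_3$ the following hold.*

*(a) Under $C_1$, $J\to0$ and $\mathbf E|\lambda_{D^o}-\Lambda|=o(\tau)$. Hence $r=1-\mathbf Ee^{-\Lambda}+o(\tau)$, and (9) holds with $\Lambda$ in place of $\lambda_{D^o}$.*

*(b) If the sequence is ergodic, all $\beta_{ij}>0$, and $\Delta$ is bounded away from zero, then $r/(1-e^{-\Lambda})\to1$, whether or not $C_1$ holds.*

**Proof.** Let $w_t^{(k)}$ be the conditional distribution of $d_t^o$ given its $k$ neighbours on each side, and let $h_k$ be the corresponding conditional entropy. By martingale convergence, $w_0^{(k)}\to w_0$ and $h_k\downarrow h$. Here $h$ is the conditional entropy given all other class numbers, the erasure entropy of Verdú and Weissman (2008).

If $k<t\le n-k$ and $|s-t|>k$, then $I_{st}\le h_k-h$. For the other $O(kn)$ pairs, $I_{st}\le\ln L$. Under $C_1$, Corollary 2.2 gives $J\to0$.

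Let $w_{t,n}$ be the conditional distribution of $d_t^o$ given the other components of $D^o$. For $k<t\le n-k$,

$$\mathbf E|w_{t,n}-w_t|_1\le2\,\mathbf E|w_0^{(k)}-w_0|_1.\tag{16}$$

With $g_{ij}(d,w)=\mathbf 1\{d=i\}\sqrt{w(j)/w(i)}$, we have

$$\lambda_{D^o}=\sum_{i\ne j}\epsilon_{ij}\sum_tg_{ij}(d_t^o,w_{t,n}).$$

The variable $w_t(d_t^o)$ is almost surely positive, and its law does not depend on $t$. Both $g_{ij}(d_t^o,w_{t,n})$ and $g_{ij}(d_t^o,w_t)$ have second moment at most one. So (16) implies

$$\frac1n\sum_t\mathbf E\big|g_{ij}(d_t^o,w_{t,n})-g_{ij}(d_t^o,w_t)\big|\to0.\tag{17}$$

By the ergodic theorem, the average of $g_{ij}(d_t^o,w_t)$ converges in mean to $\mathbf E[g_{ij}(d_0^o,w_0)\mid\mathcal I]$. This equals $\beta_{ij}$, because invariant events are determined, up to null sets, by $d_1^o,d_2^o,\dots$ This proves (a).

For (b) we pass to subsequences. If $\tau$ is bounded, then $1-e^{-\Lambda}$ is of exact order $\tau$, and (a) applies. Otherwise we may assume $n\epsilon_{ij}\to\infty$ for one pair, so $\Lambda\to\infty$. By (17) and ergodicity, there is $c\in(0,1)$ such that, with probability tending to one, at least $cn$ positions have $d_t^o=i$ and $a_{(t,j)}\ge c$. Given $D^o$, these moves increase the posterior independently, each with probability at least

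$$\bar\Phi\Big(\frac{\Delta_{ij}}2+\frac{2\ln(1/c)}{\Delta_{ij}}\Big)\ge c'\epsilon_{ij},$$

where $c'>0$ is a constant. Hence $r\to1$. ■

For a stationary irreducible Markov chain with transition probabilities $p_{ij}$ and stationary distribution $\pi$, formula (15) becomes

$$\beta_{ij}=\Big(\sum_k\pi_k\sqrt{p_{ki}p_{kj}}\Big)\Big(\sum_l\sqrt{p_{il}p_{jl}}\Big).$$

Take the symmetric two-state chain with a fixed switching probability $p\in(0,1)$, which is the example in Kharin and Zhuk (1995). Under $C_1$,

$$r\sim1-e^{-4p(1-p)\tau},$$

whereas the nearest-mean rule has risk asymptotic to $1-e^{-\tau}$. At a prescribed risk and large separation, the ODR can therefore classify a sample longer by the factor $1/(4p(1-p))$.

## 4. The case of unknown means and unknown dependence

Consider model $M_3$ with $N$ fixed and $L$, $\Sigma$ known. After a linear transformation, $\Sigma$ is the identity. The following rule uses the two-sided context counts of Weissman et al. (2005). Put $m=\lceil\ln\ln n\rceil$, $\zeta=1/\ln n$ and $T=\{m+1,\dots,n-m\}$.

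1) Choose $\hat\mu_1,\dots,\hat\mu_L$ minimizing $\sum_t\min_i|x_t-\hat\mu_i|^2$. Let $\tilde d_t$ be the number of the centre nearest to $x_t$.

2) The *context* of $t\in T$ is $(\tilde d_{t+l})_{0<|l|\le m}$. Let $\hat w_t$ be the empirical distribution of $\tilde d_s$ over those $s\in T$ having the same context as $t$. For $t\notin T$ let $\hat w_t$ be uniform.

3) Let $\hat D_*$ have components $\arg\max_j(\hat w_t(j)+\zeta)\exp(-|x_t-\hat\mu_j|^2/2)$.

**THEOREM 4.1** *In this setting, let the sequence be ergodic, let every class have positive probability, and let $C_1$ hold. Then, with probability tending to one, $\hat D_*$ equals $\hat D$ up to a renumbering of the classes. Up to this renumbering it attains the risks (9) within $o(1)$.*

**Proof.** *Step 1. The means.* The assertions of this step hold with probability tending to one. Put $z_t=x_t-\mu_{d_t^o}$. The minimum in 1) is at most $2Nn$, and a positive fraction of the sample lies within $\sqrt{2N}$ of each $\mu_i$. So each $\mu_i$ has a centre within a constant distance $C$. These centres are distinct because $\Delta\to\infty$, and we number them accordingly.

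Call $t$ *noisy* if $|z_t|>\sqrt{\ln n}$. This has probability $n^{-1/2+o(1)}$, and the sum of $1+|z_t|$ over noisy positions is at most $n^{2/3}$. If $\tilde d_t=j\ne d_t^o$, then $|x_t-\mu_j|\le|z_t|+2C$. Hence $|z_t|\ge\Delta/2-C$, and $t$ is noisy. Each centre is the average of its cluster, so $\max_i|\hat\mu_i-\mu_i|=O(n^{-1/3})$.

Define $\hat U_f$ as $U_f$ with the estimated means. We have $\max_t|z_t|\le2\sqrt{\ln n}$. If $|x_t-\mu_j|\le\ln n$, then $\hat U_f/U_f\to1$ uniformly. Otherwise both $U_f$ and $\hat U_f$ are below $1/n$.

*Step 2. The frequencies.* Define $\bar w_t$ as $\hat w_t$, but from the true class numbers. Let $A$ be a residue class of $T$ modulo $m+1$. The true contexts of its positions are determined by the class numbers outside $A$.

There are at most $(n+1)^{L^{2m+1}}$ tables counting the pairs (context, class) over $A$. Given the table and the class numbers outside $A$, the number of possible vectors $D_A^o$ is a product of multinomial coefficients. It is at most the reciprocal of the maximal likelihood over context-dependent distributions, and so at most $\prod_{t\in A}\bar w_t(d_t^o)^{-1}$. Thus the conditional entropy satisfies

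$$|A|h\le\mathrm H(D_A^o\mid D_{A^c}^o)\le L^{2m+1}\ln(n+1)-\mathbf E\sum_{t\in A}\ln\bar w_t(d_t^o).$$

For fixed $k\le m$, the distribution $w_t^{(k)}$ is a function of the true context. Summing over $A$, we obtain for the Kullback–Leibler divergences

$$\mathbf E\sum_{t\in T}\mathrm{KL}(\bar w_t\,\|\,w_t^{(k)})=\mathbf E\sum_{t\in T}\ln\frac{\bar w_t(d_t^o)}{w_t^{(k)}(d_t^o)}\le n(h_k-h)+o(n).$$

Pinsker's inequality, followed by $k\to\infty$, gives $n^{-1}\sum_t\mathbf E|\bar w_t-w_t|_1\to0$.

For $f=(t,j)$ put $b_f=\big((\bar w_t(j)+\zeta)/(\bar w_t(d_t^o)+\zeta)\big)^{1/2}$. Since $\sum_t1/\bar w_t(d_t^o)\le Ln$, the second-moment argument used for (17) gives

$$\sum_f\epsilon_fb_f^2=O(1),\qquad \mathbf E\sum_f\epsilon_f|b_f-a_f|\to0.\tag{18}$$

*Step 3. The decisions.* Define $\hat b_f$ as $b_f$ with $\hat w_t$ in place of $\bar w_t$. Both are at most $\sqrt{1+\ln n}$. Call $t$ *doubtful* if some $U_{(t,j)}>\zeta$. By (4), this has conditional probability $O(\ln n/n)$ given $D^o$.

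At most $L^{2m}n^{3/4}$ positions have a true context occurring fewer than $n^{3/4}$ times. With probability tending to one, none of them is doubtful. By conditional independence, it is also true with probability tending to one that no doubtful position has another, noisy, position within distance $m$.

The preliminary errors change each count by at most $(2m+1)n^{2/3}$. Hence $|\hat w_t-\bar w_t|_1=o(\zeta)$ at all doubtful positions. At the other positions, $\hat b_f\hat U_f$ and $b_fU_f$ are both $o(1)$.

Now use the coupling in Step 2 of Theorem 2.2, which applies by Theorem 3.2. By (4) and (18), the sum of $b_f^2Y_f^2$ over inactive moves has mean $O(\eta)=o(1)$, for both $Y=U$ and $Y=V$. Consequently, uniformly in $f$,

$$\hat b_f\hat U_f=(1+o_{\mathbf P}(1))\,b_fV_f+o_{\mathbf P}(1).$$

For fixed $\sigma\in(0,1)$, the two sets $\{f:(1\pm\sigma)b_fV_f>1\}$ both equal $B^*$, except with probability at most

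$$2\,\mathbf E\sum_f\epsilon_f\big(|b_f-a_f|+\sigma b_f\big)=o(1)+O(\sigma).$$

So with probability tending to one, $\hat b_f\hat U_f>1$ for $f\in B^*$ and $\hat b_f\hat U_f<1$ for all other moves. The moves of $B^*$ lie at distinct positions, and therefore $\hat D_*=(D^o)^{B^*}$. Relation (14) completes the proof. ■
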